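\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\weakto}{\rightsquigarrow}

\title{\textbf{A Finite-Dimensional Proof of Bootstrap Validity\\ for Moment Models with Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bootstrap test of \citet{FM} for moment models in which missingness is left unrestricted, and give a short proof that it controls size, both pointwise and along local sequences. Under the null, the missing values can be filled in so that the moment conditions hold. The test statistic is then a random concave function of one finite-dimensional sample mean, and acceptance can be checked at finitely many fixed points. The proof uses no empirical process theory, no functional delta method, and no general theorem on directionally differentiable functionals. It covers every nominal level, including the cases in which the limit distribution is degenerate or has an atom at the critical value.

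\medskip
\noindent\textbf{Keywords:} bootstrap, imputation, partial identification, support function

\medskip
\noindent\textbf{JEL codes:} C12, C14
\end{abstract}

\section{Introduction}

When nothing is assumed about why data are missing, a population moment can usually only be bounded, as in \citet{Manski}. For a vector of moments, the bounds become a convex set, and a parameter value is compatible with the data when this set contains the origin. \citet{FM}, henceforth FM, test this condition by minimizing a sample support function over the unit ball. Their main inferential result (Theorems 3 and 4) is that a bootstrap of the type proposed by \citet{FS} controls the size of this test, for a fixed distribution and along local sequences.

In this paper, we prove that result by a finite-dimensional argument. We impute the missing values so that the completed moment vector $\xi$ has mean zero. In each binding direction $u$, an observation's contribution to the support function is at least $u'\xi$ and has the same mean, so the two are equal. The only limit distribution we need is therefore that of the sample mean of $\xi$. The imputation appears only in the proof, and the test is unchanged.

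The proof in FM works in a function space. It combines a Donsker theorem, the directional differentiability of the minimum \citep{Shapiro}, the functional delta method, Hausdorff convergence of an estimated argmin set, consistency of the estimated derivative, and the bootstrap theorems of \citet{FS}. We use none of these. Our asymptotic tools are the law of large numbers, the central limit theorem for a bounded vector mean and its bootstrap version, and, for local sequences, Le Cam's lemmas.

The argument also settles a case that convergence in distribution leaves open. Such convergence yields a size bound when the limit distribution function is continuous at the critical value. FM do not assume this, and it fails, for instance, whenever the origin is interior to the set of moments. In related problems, the atom is avoided by adding a small constant to the critical value (e.g., \citet{AS} and \citet{BLM}) or by restricting the nominal level (e.g., \citet{Namkoong}). We need neither device.

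Our ingredients have precedents. The support function characterization is FM's and is close to \citet{BMM}. It is known in random set theory that a selection whose mean lies on a supporting hyperplane maximizes the corresponding linear functional almost surely. The closest use of this fact that we know is by \citet[Proposition 3.1 and Theorem 5.2]{Pichler}, who derives a finite-dimensional central limit theorem at exposed points. We use sharp minima as an exact penalty, in the spirit of \citet{BF}; for their role in making sample programs exact, see \citet{SH} and \citet{TR}. One step resembles the convex hull argument of \citet{Owen}, and passing from finitely many points to a whole set by convexity is a standard device (e.g., \citet{Pollard}). The idea that subadditivity of the limit functional gives local size control is taken from \citet{FS}. Our contribution is the exact representation in Proposition \ref{prop:rep} and the resulting proof of validity.

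Section \ref{sec:setup} describes the model and its identified set. Section \ref{sec:inference} states the representation and the two validity theorems. Section \ref{sec:extension} treats other missingness patterns, and Section \ref{sec:conclusion} closes the paper. The appendices contain the proofs, which do not rely on any result of FM. Their Theorems 1 and 2, on set estimation and on convergence uniformly in the parameter, are not needed for the test and are not reproved here.

\section{Setup and the identified set}\label{sec:setup}

The data are i.i.d.\ copies $W_1,\dots,W_n$ of $W=(S,Z_1',SZ_2')'\sim P$, where $S\in\{0,1\}$ records whether $Z_2$ is observed and $0<P(S=1)<1$. The dependence between $S$ and $(Z_1,Z_2)$ is unrestricted. The parameter satisfies $\E[\phi(Z_1,Z_2,\theta)]=0$ for a known function $\phi$ with values in $\R^{d_\phi}$. We fix a hypothesized value $\theta_0$, drop it from the notation, and maintain the following part of FM's Assumption 1 throughout.

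\begin{assumption}[model]\label{as:model}
The vectors $Z_1$ and $Z_2$ take values in known compact sets $\mathcal Z_1,\mathcal Z_2\subset\R^d$, and $\phi$ is continuous on $\mathcal Z_1\times\mathcal Z_2$.
\end{assumption}

Given a Markov kernel $q$ from $\mathcal Z_1$ to $\mathcal Z_2$, set $\tilde Z_2=Z_2$ if $S=1$ and draw $\tilde Z_2$ from $q(\cdot\mid Z_1)$ if $S=0$. We call the bounded random vector $\xi=\phi(Z_1,\tilde Z_2)$ an \emph{imputation}. In a sample, the draws are made independently across units. By disintegration, every distribution of $(Z_1,Z_2)$ compatible with $P$ arises in this way. The set of moment predictions is thus
\[
N=\{\E\xi:\ \xi\text{ is an imputation}\},
\]
and $\theta_0$ lies in the sharp identified set $\Theta_I$ exactly when $0\in N$.

For $u\in\R^{d_\phi}$, define
\[
f_u(W)=S\,u'\phi(Z_1,Z_2)+(1-S)\max_{z_2\in\mathcal Z_2}u'\phi(Z_1,z_2),
\qquad \psi(u)=\E f_u(W).
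\]
The function $f_u(W)$ is continuous in $u$, and every imputation satisfies
\begin{equation}\label{eq:dom}
u'\xi\le f_u(W)\quad\text{for all }u.
\end{equation}
We write $\B$ for the closed Euclidean unit ball and $d(x,A)$ for the distance from $x$ to $A$.

\begin{proposition}[identified set; FM, Propositions 1 and 2]\label{prop:id}
The set $N$ is compact and convex, $\psi(u)=\max_{v\in N}u'v$, and $\min_{\B}\psi=-d(0,N)$. In particular, $\theta_0\in\Theta_I$ if and only if $\min_\B\psi=0$.
\end{proposition}

\begin{proof}
Given in Appendix \ref{app:id}.
\end{proof}

Let $U$ be the set of minimizers of $\psi$ on $\B$. If $\theta_0\in\Theta_I$, then $U=\{u\in\B:\psi(u)=0\}$. This is the set of binding directions, and it contains the origin.

\begin{example}\label{ex}
Let $\phi$ be scalar, so that $N=[a,b]$ and $\psi(u)=\max\{ua,ub\}$. If $a<0<b$, then $U=\{0\}$. If $a<0=b$, then $U=[0,1]$, and an imputation has mean zero only if it almost surely picks a value of $z_2$ that maximizes $\phi(Z_1,z_2)$. In that case, $f_u(W)=u\xi$ on $U$.
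\end{example}

\section{Inference}\label{sec:inference}

FM test $H_0:\theta=\theta_0$ with the statistic
\[
\hat T=\sqrt n\min_{u\in\B}\hat\psi(u),\qquad \hat\psi(u)=\frac1n\sum_{i=1}^n f_u(W_i).
\]
Under the null, $0\in N$, so we can fix an imputation $\xi$ with mean zero. With bars denoting sample averages, let
\[
\Sigma=\E\xi\xi',\qquad X_n=\sqrt n\,\bar\xi,\qquad X\sim\mathcal N(0,\Sigma),\qquad r_i(u)=f_u(W_i)-u'\xi_i\ge0 .
\]
The matrix $\Sigma$ may be singular. Define
\[
g(x)=\min_{u\in U}u'x,\qquad g_n(x)=\min_{u\in\B}\left\{u'x+\sqrt n\,\bar r(u)\right\}.
\]
Both functions are concave and 1-Lipschitz, and $g$ is nonpositive and positively homogeneous. By construction,
\begin{equation}\label{eq:T}
\hat T=g_n(X_n).
\end{equation}
The following condition is FM's Assumption 6.

\begin{assumption}[sharp minima]\label{as:sharp}
For some $\kappa>0$ and all $u\in\B$, $\psi(u)\ge\min_\B\psi+\kappa\,d(u,U)$.
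\end{assumption}

\begin{proposition}[finite-dimensional representation]\label{prop:rep}
Let $\theta_0\in\Theta_I$.
\begin{enumerate}
\item[(i)] Almost surely, $f_u(W_i)=u'\xi_i$ for all $u\in U$ and all $i$.
\item[(ii)] Under Assumption \ref{as:sharp}, for each fixed $x$, $g_n(x)=g(x)$ with probability approaching one (w.p.a.\ 1).
\end{enumerate}
\end{proposition}

\begin{proof}
Given in Appendix \ref{app:rep}.
\end{proof}

The equality in (ii) is exact, which is what allows us to handle atoms. It also identifies the limit of the statistic, although the size bounds below do not use this.

\begin{corollary}[limit distribution]\label{cor}
If $\theta_0\in\Theta_I$ and Assumption \ref{as:sharp} holds, then $\hat T\weakto\min_{u\in U}u'X$.
\end{corollary}

\begin{proof}
Given in Appendix \ref{app:rep}.
\end{proof}

\setcounter{example}{0}
\begin{example}[continued]
Assumption \ref{as:sharp} holds in both cases. In the first, the limit is identically zero. In the second, it is $\min\{0,X\}$. The $\alpha$-quantile of the limit is therefore an atom for every $\alpha$ in the first case and for every $\alpha\ge1/2$ in the second.
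\end{example}

For a level $\alpha\in(0,1)$ and a bandwidth $\varepsilon_n>0$, FM's test with infinitely many bootstrap draws has three steps.
\begin{enumerate}
\item Form $\hat U=\{u\in\B:\hat\psi(u)\le\min_\B\hat\psi+\varepsilon_n\}$.
\item Let $\hat\psi^*$ be the version of $\hat\psi$ computed from $n$ draws with replacement from the data, and set $\hat T^*=\min_{u\in\hat U}\sqrt n\,(\hat\psi^*(u)-\hat\psi(u))$.
\item Reject if $\hat T<\hat c$, where $\hat c$ is the $\alpha$-quantile of $\hat T^*$ given the data.
\end{enumerate}

\begin{assumption}[bandwidth]\label{as:band}
Either $\sup_\B|\hat\psi-\psi|=o_p(\varepsilon_n)$ or $\sqrt n\,\varepsilon_n\to\infty$.
\end{assumption}

The first alternative is FM's Assumption 7 without the requirement $\varepsilon_n\downarrow0$. The second covers their choice $\varepsilon_n\propto\log n/\sqrt n$ without appeal to a uniform rate of convergence.

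\begin{theorem}[pointwise size control; FM, Theorem 3]\label{thm:point}
If $\theta_0\in\Theta_I$ and Assumptions \ref{as:sharp} and \ref{as:band} hold, then for every $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}P(\hat T<\hat c)\le\alpha .
\]
\end{theorem}

\begin{proof}
Given in Appendix \ref{app:point}.
\end{proof}

We next let the distribution of the data drift. Fix $\lambda>0$ and a path $t\mapsto P_t$, $t\ge0$, in the model. Write $P_{(n)}=P_{\lambda/\sqrt n}$, and let $\psi_n$ be the function $\psi$ under $P_{(n)}$.

\begin{assumption}[local null sequence]\label{as:local}
The path is differentiable in quadratic mean: for some score $\ell$,
\[
\int\left[\frac{dP_t^{1/2}-dP_0^{1/2}}{t}-\frac12\,\ell\,dP_0^{1/2}\right]^2\to0\quad\text{as }t\downarrow0 .
\]
Moreover, $\sqrt n\min_\B\psi_n\to0$.
\end{assumption}

By Proposition \ref{prop:id}, the last condition holds whenever the null is true under each $P_{(n)}$. FM's Assumption 8 also imposes three conditions on the behavior of $\psi$ and $\hat\psi$ along the path, which we do not need.

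\begin{theorem}[local size control; FM, Theorem 4]\label{thm:local}
If Assumption \ref{as:local} holds and Assumptions \ref{as:sharp} and \ref{as:band} hold at $P_0$, then for every $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}P_{\lambda/\sqrt n}(\hat T<\hat c)\le\alpha .
\]
\end{theorem}

\begin{proof}
Given in Appendix \ref{app:local}.
\end{proof}

\section{Extension to arbitrary missingness patterns}\label{sec:extension}

Suppose the data vector has finitely many blocks, each with values in a known compact set, and let $S$ record which blocks are observed. In $f_u$, maximize over the missing blocks, and impute with one kernel for each value of $S$. The proof of Proposition \ref{prop:id} applies pattern by pattern. The remaining proofs use the model only through that proposition, inequality \eqref{eq:dom}, boundedness, and continuity in $u$. Theorems \ref{thm:point} and \ref{thm:local} therefore hold for panels of any fixed length, whether or not units return after dropping out.

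\section{Conclusion}\label{sec:conclusion}

Although FM's statistic is a minimum over a continuum of directions, its behavior under the null is governed by the sample mean of one imputed moment vector. This observation and concavity are enough to prove pointwise and local size control, at every nominal level and with no condition on the covariance matrix.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:id}}\label{app:id}

This is a condensed form of FM's argument, included for completeness. The distributions on the compact set $\mathcal Z_1\times\mathcal Z_2$ whose first marginal is that of $Z_1\mid S=0$ form a convex, weakly compact set. Since $N$ is its image under a continuous affine map, $N$ is convex and compact.

By \eqref{eq:dom}, $\max_{v\in N}u'v\le\psi(u)$. For the reverse inequality, impute the first maximizer of $u'\phi(Z_1,\cdot)$ in an ordered finite $\delta$-net of $\mathcal Z_2$. By uniform continuity of $\phi$, $u'\E\xi\to\psi(u)$ as $\delta\downarrow0$.

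Finally, every nonempty compact convex set $K$ satisfies
\begin{equation}\label{eq:dist}
\min_{u\in\B}\max_{v\in K}u'v=-d(0,K).
\end{equation}
Indeed, if $a$ is the point of $K$ nearest the origin, then $\max_{v\in K}u'v\ge u'a\ge-\|a\|$ on $\B$. Since $a'v\ge\|a\|^2$ on $K$, equality holds at $u=-a/\|a\|$, or at $u=0$ if $a=0$. \qed

\section{Proofs of Proposition \ref{prop:rep} and Corollary \ref{cor}}\label{app:rep}

\textbf{Part (i).} For $u\in U$, the variable $r_i(u)$ is nonnegative and has mean $\psi(u)=0$, so it vanishes almost surely. Apply this on a countable dense subset of $U$ and use continuity in $u$.

\medskip\noindent
\textbf{Part (ii).} Part (i) gives $g_n\le g$. For the reverse inequality, fix $x$ and put $\tau=\|x\|/\kappa$. If $u\in\B$ and $w$ is its nearest point in $U$, Assumption \ref{as:sharp} gives
\[
u'x+\tau\psi(u)\ge u'x+\|x\|\,\|u-w\|\ge w'x\ge g(x).
\]
The left side is the support function of $x+\tau N$. By \eqref{eq:dist}, some $v\in N$ satisfies $-\|x+\tau v\|\ge g(x)$.

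Let $\zeta_i$ be a second imputation, with mean $v$, and put $\rho_i=\zeta_i-\xi_i$. The $\rho_i$ are i.i.d.\ and bounded, with mean $v$. Applying \eqref{eq:dom} to both imputations gives $r_i(u)\ge\max\{0,u'\rho_i\}=(u'\rho_i+|u'\rho_i|)/2$, and so
\begin{equation}\label{eq:slack}
2\bar r(u)-u'v\ \ge\ u'(\bar\rho-v)+\frac1n\sum_{i=1}^n|u'\rho_i| .
\end{equation}
Let $L$ be the linear span of the support of $\rho_1$. It contains $v$ and, almost surely, every $\rho_i$. Hence the right side of \eqref{eq:slack} is a positively homogeneous function of the projection of $u$ onto $L$. On the unit sphere of $L$, the law of large numbers shows that it converges to the continuous, strictly positive function $\E|u'\rho_1|$. The convergence is uniform because the functions share a Lipschitz constant. Thus, w.p.a.\ 1, the right side of \eqref{eq:slack} is nonnegative for all $u$. (If $L=\{0\}$, it is identically zero.)

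On this event, once $\sqrt n\ge2\tau$, the inequality $\bar r\ge0$ gives $\sqrt n\,\bar r(u)\ge2\tau\bar r(u)\ge\tau u'v$ for all $u$. Therefore
\[
g_n(x)\ge\min_{u\in\B}u'(x+\tau v)=-\|x+\tau v\|\ge g(x).
\]

\medskip\noindent
\textbf{Corollary \ref{cor}.} Since $g_n$ and $g$ are 1-Lipschitz, part (ii) implies that $g_n\to g$ in probability uniformly on compact sets. Now use \eqref{eq:T} and $X_n\weakto X$. \qed

\section{Proof of Theorem \ref{thm:point}}\label{app:point}

Let $c=\inf\{b:\Pr(g(X)\le b)>\alpha\}$ be the upper $\alpha$-quantile of $g(X)$. Then $-\infty<c\le0$,
\begin{equation}\label{eq:quantile}
\Pr(g(X)\ge c)\ge1-\alpha,\qquad\text{and}\qquad \Pr(g(X)<b)>\alpha\ \text{ for all }b>c .
\end{equation}

\noindent
\textbf{Step 1: if $b=0$ or $b>c$, then $\hat c\le b$ w.p.a.\ 1.}

\noindent
For $u\in U$, the gap $\hat\psi(u)-\min_\B\hat\psi$ is at most $2\sup_\B|\hat\psi-\psi|$. By \eqref{eq:dom} and Proposition \ref{prop:rep}(i), it is also at most $2\|\bar\xi\|=O_p(n^{-1/2})$. Either form of Assumption \ref{as:band} thus gives $U\subset\hat U$ w.p.a.\ 1.

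Resample each $\xi_i$ together with its $W_i$, and condition on all the pairs $(W_i,\xi_i)$. This leaves the bootstrap distribution of $\hat T^*$ unchanged. When $U\subset\hat U$, Proposition \ref{prop:rep}(i) yields
\[
\hat T^*\le g(X_n^*)\le0,\qquad\text{where } X_n^*=\sqrt n\,(\bar\xi^*-\bar\xi).
\]
This proves the claim for $b=0$. For i.i.d.\ vectors with finite covariance matrix $\Sigma$, the conditional distribution of $X_n^*$ converges weakly to $\mathcal N(0,\Sigma)$ almost surely \citep[Theorem 23.4]{vdV}. If $b>c$, then by \eqref{eq:quantile} and the portmanteau theorem, the conditional probability that $g(X_n^*)<b$ eventually exceeds $\alpha$. Hence $\hat c\le b$ w.p.a.\ 1.

\medskip\noindent
\textbf{Step 2: acceptance at a fixed point.}

\noindent
Let $M$ be the range of $\Sigma$, which contains $X$ and $X_n$ almost surely. Define the convex set
\[
H=\{x\in M:\ g(x)\ge c\},
\]
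and let $H^\circ$ be its interior in $M$. If $x\in H^\circ$, then $sx\in H$ for some $s>1$. So either $g(x)=0$ or $g(x)>s\,g(x)\ge c$. Proposition \ref{prop:rep}(ii) and Step 1 with $b=g(x)$ give
\[
g_n(x)=g(x)\ge\hat c\quad\text{w.p.a.\ 1.}
\]

\noindent
\textbf{Step 3: acceptance at $X_n$.}

\noindent
The set $H^\circ$ is a countable union of open cubes of $M$ with vertices in $H^\circ$. (If $M=\{0\}$, the only cube is $\{0\}=H$.) Let $A$ be the union of finitely many of them. Step 2 at their vertices and the concavity of $g_n$ show that
\begin{equation}\label{eq:accept}
g_n\ge\hat c\ \text{ on all of }A,\quad\text{w.p.a.\ 1.}
\end{equation}
By \eqref{eq:T}, the central limit theorem, and the portmanteau theorem in $M$,
\[
\liminf_n P(\hat T\ge\hat c)\ge\liminf_n P(X_n\in A)\ge\Pr(X\in A).
\]
Let $A$ increase to $H^\circ$. Since $X$ has a density on $M$ and the boundary of a convex set has Lebesgue measure zero, the right side tends to $\Pr(X\in H)$. By \eqref{eq:quantile}, this is at least $1-\alpha$. \qed

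\section{Proof of Theorem \ref{thm:local}}\label{app:local}

Differentiability in quadratic mean and the Cauchy--Schwarz inequality give $(dP_t-dP_0)/t\to\ell\,dP_0$ in total variation. Write $\E_0$ and $\psi$ for the expectation and the support function under $P_0$. Since $f_u$ is bounded,
\begin{equation}\label{eq:drift}
\sqrt n\,(\psi_n(u)-\psi(u))\to\lambda\E_0[f_u(W)\ell(W)] .
\end{equation}
In particular, $\psi=\lim_n\psi_n\ge0$ on $\B$, so $\theta_0$ is in the identified set of $P_0$. Define $\xi$, $U$, $M$, $H$, and $X$ at $P_0$, and use the same imputation kernel under every $P_t$. The distributions of $(W,\xi)$ then form a path that is differentiable in quadratic mean with score $\ell(W)$.

For such a path, Le Cam's first and third lemmas give two facts \citep[Lemma 25.14 and Examples 6.5 and 6.7]{vdV}. First, events determined by $(W_i,\xi_i)_{i\le n}$ that hold w.p.a.\ 1 under $P_0$ also hold w.p.a.\ 1 under $P_{(n)}$. This applies to \eqref{eq:accept} and to $\{X_n\in M\}$. Second, under $P_{(n)}$,
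\[
X_n\weakto X+\mu,\qquad\text{where }\mu=\lambda\E_0[\xi\,\ell(W)]\in M .
\]
Step 3 of Appendix \ref{app:point}, with $X+\mu$ in place of $X$, therefore yields
\[
\liminf_nP_{(n)}(\hat T\ge\hat c)\ge\Pr(X+\mu\in H).
\]
For $u\in U$, Proposition \ref{prop:rep}(i), \eqref{eq:drift}, and Assumption \ref{as:local} give $u'\mu=\lim_n\sqrt n\,\psi_n(u)\ge0$. Hence $g(X+\mu)\ge g(X)$, and $\Pr(X+\mu\in H)\ge\Pr(X\in H)\ge1-\alpha$. \qed

\end{document}
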